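\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,geometry,hyperref}

\newcommand*{\I}{\imath}
\newcommand*{\J}{\mathcal{J}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[A Short Convex Hull Proof for Complex QCQP]{A Short Proof of the
Chen--Atamt\"urk--Oren Convex Hull Theorem for QCQP with Bounded Complex Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, constructive proof of the theorem of Chen, Atamt\"urk and Oren
on $2\times2$ Hermitian matrices of rank at most one with bounded diagonal and
bounded phase angle. The theorem states that two linear inequalities cut the
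semidefinite relaxation of this set down to its convex hull. Our proof fixes the
diagonal and scales the off-diagonal entry. Scaling up reaches a matrix of the
set, and scaling down reaches a convex combination of six explicit matrices of
the set. The argument needs no enumeration of extreme points, no extended
formulation and no earlier convex hull result.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Quadratically constrained quadratic programs (QCQP) in complex variables model
optimal power flow \cite{LL} and phase retrieval \cite{WAM}. Their semidefinite
programming (SDP) relaxations replace the outer product of the decision vector
by a positive semidefinite matrix $W+\I T$, with $W$ and $T$ real. Such a
relaxation can be tightened by convexifying the rank condition on one
$2\times2$ principal submatrix at a time. With bounds on the magnitudes and on
the phase difference, the set to be convexified is given by
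\begin{subequations}
\label{eq:JC}
\begin{align}
& L_{ii}\le W_{ii}\le U_{ii},\qquad L_{jj}\le W_{jj}\le U_{jj}, \label{eq:box}\\
(\J_C)\qquad & L_{ij}W_{ij}\le T_{ij}\le U_{ij}W_{ij},\qquad W_{ij}\ge0, \label{eq:sector}\\
& W_{ij}^2+T_{ij}^2=W_{ii}W_{jj}. \label{eq:rank}
\end{align}
\end{subequations}
The bounds are real numbers with $0\le L_{ii}\le U_{ii}$,
$0\le L_{jj}\le U_{jj}$ and $L_{ij}\le U_{ij}$. Chen, Atamt\"urk and Oren
\cite[Proposition~3]{CAO} prove that $\conv(\J_C)$ is the SDP relaxation of
\eqref{eq:JC} intersected with two explicit half-spaces, and they build a
spatial branch-and-cut method on this result. Their proof classifies the extreme
points of the intersection according to the constraints that are binding.

Several papers study these inequalities and their relatives. Coffrin et al.\
\cite{CHV} derive them in trigonometric form, as lifted nonlinear cuts. Eltved
and Burer \cite{EB} recover them from a class of cuts for an extended trust
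region subproblem. Kocuk et al.\ \cite{KDS} convexify the variant of $\J_C$ in
which \eqref{eq:sector} is replaced by bounds on $W_{ij}$ and $T_{ij}$. Closest
to our work, Xu et al.\ \cite{XLDL} give an extended formulation of the convex
hull that allows more general sets of angles; they take the real case of the
theorem from \cite{CAO}.

Here we prove the theorem directly, for all admissible bounds, from three
observations. First, the off-diagonal part of the two inequalities interpolates
$|W_{ij}+\I T_{ij}|$ between the two boundary rays of \eqref{eq:sector}. Second,
the diagonal part interpolates $\sqrt{W_{ii}W_{jj}}$ between the corners of
\eqref{eq:box}. Third, scaling the off-diagonal entry moves any point of the
strengthened relaxation along a segment with one end in $\J_C$, and the two
interpolations write the other end as a convex combination of points of $\J_C$.
The first two observations have been used to derive cuts \cite{CHV,EB,KDS}, and
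multiplying the two sets of weights is an idea of \cite{XLDL}. Our contribution
is to show that, with the scaling step, they prove the whole theorem in a few
lines.

Section~\ref{sec:hull} contains the proof, followed by an example, the real case
and a comparison with earlier arguments; Section~\ref{sec:conclusion} gives a
summary.

\section{The Convex Hull Description}
\label{sec:hull}

We abbreviate $(a,b,z):=(W_{ii},W_{jj},W_{ij}+\I T_{ij})$. Let
$B\subset\mathbb{R}^2$ be the box \eqref{eq:box} and $K\subset\mathbb{C}$ the
sector \eqref{eq:sector}, so that
\[
\J_C=\{(a,b,z)\in B\times K:\ |z|=\sqrt{ab}\}.
\]
The first subsection shows that the two inequalities are valid, and the second
that they suffice.

\subsection{Valid Inequalities}
\label{subsec:valid}

Put $\sigma:=(\sqrt{L_{ii}}+\sqrt{U_{ii}})(\sqrt{L_{jj}}+\sqrt{U_{jj}})$, and let
$f(x):=(\sqrt{1+x^2}-1)/x$ for $x\ne0$, with $f(0):=0$.

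\begin{remark}
\label{rem:half}
For $|\theta|<\pi/2$ the half-angle formula gives
$f(\tan\theta)=\tan(\theta/2)$. In particular, $|f|<1$.
\end{remark}

The inequalities of \cite{CAO} are
\begin{subequations}
\label{eq:cuts}
\begin{align}
\pi_0+\pi_1a+\pi_2b+\pi_3\re z+\pi_4\im z&\ge U_{jj}a+U_{ii}b-U_{ii}U_{jj}, \label{eq:cutU}\\
\pi_0+\pi_1a+\pi_2b+\pi_3\re z+\pi_4\im z&\ge L_{jj}a+L_{ii}b-L_{ii}L_{jj}, \label{eq:cutL}
\end{align}
\end{subequations}
with
\begin{gather*}
\pi_0:=-\sqrt{L_{ii}L_{jj}U_{ii}U_{jj}},\qquad
\pi_1:=-\sqrt{L_{jj}U_{jj}},\qquad
\pi_2:=-\sqrt{L_{ii}U_{ii}},\\
\pi_3:=\sigma\,\frac{1-f(L_{ij})f(U_{ij})}{1+f(L_{ij})f(U_{ij})},\qquad
\pi_4:=\sigma\,\frac{f(L_{ij})+f(U_{ij})}{1+f(L_{ij})f(U_{ij})}.
\end{gather*}

For the next two lemmas assume $\sigma>0$. The right-hand sides of
\eqref{eq:cutU} and \eqref{eq:cutL} equal $ab-p_U$ and $ab-p_L$, where
\[
p_U:=(U_{ii}-a)(U_{jj}-b),\qquad p_L:=(a-L_{ii})(b-L_{jj}).
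\]
Moving $\pi_0+\pi_1a+\pi_2b$ to the right and dividing by $\sigma$ therefore
turns the pair \eqref{eq:cuts} into the single condition $h(z)\ge g(a,b)$, where
\[
h(z):=\frac{\pi_3\re z+\pi_4\im z}{\sigma},\qquad
g(a,b):=\frac{(a+\sqrt{L_{ii}U_{ii}})(b+\sqrt{L_{jj}U_{jj}})-\min\{p_U,p_L\}}{\sigma}.
\]
Let $\alpha:=\arctan L_{ij}$ and $\beta:=\arctan U_{ij}$, and let
$v_1:=e^{\I\alpha}$ and $v_2:=e^{\I\beta}$ be the unit vectors on the boundary
rays of $K$.

\begin{lemma}
\label{lem:sector}
Every $z\in K$ satisfies $h(z)\ge0$ and $z=h(z)\,d$ for some convex combination
$d=\mu_1v_1+\mu_2v_2$. Moreover, $0<|d|\le1$.
\end{lemma}

\begin{proof}
The cone $K$ is generated by $1+\I L_{ij}$ and $1+\I U_{ij}$, hence by $v_1$ and
$v_2$. So $z=rd$ with $r\ge0$ and $d$ a convex combination of $v_1,v_2$; in
particular, $\re d>0$ and $|d|\le1$. Apply Remark~\ref{rem:half} to the
fractions in $\pi_3$ and $\pi_4$, and multiply their numerators and denominators
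by $\cos\frac\alpha2\cos\frac\beta2$. This gives
\[
h(e^{\I\theta})
=\frac{\cos\frac{\alpha+\beta}2\cos\theta+\sin\frac{\alpha+\beta}2\sin\theta}
      {\cos\frac{\beta-\alpha}2}
=\frac{\cos\bigl(\theta-\frac{\alpha+\beta}2\bigr)}{\cos\frac{\beta-\alpha}2}.
\]
Thus $h(v_1)=h(v_2)=1$, and $h(z)=r$ by linearity.
\end{proof}

\begin{lemma}
\label{lem:box}
For every $(a,b)\in B$ there are corners $(a_k,b_k)$ of $B$ and weights
$\lambda_k\ge0$, $k=1,2,3$, with sum one, such that
\begin{equation}
\label{eq:corners}
\bigl(a,b,g(a,b)\bigr)=\sum_{k=1}^3\lambda_k\bigl(a_k,b_k,\sqrt{a_kb_k}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
At a corner we have $\min\{p_U,p_L\}=0$ and
$a+\sqrt{L_{ii}U_{ii}}=(\sqrt{L_{ii}}+\sqrt{U_{ii}})\sqrt a$, and likewise for
$b$. Hence $g(a,b)=\sqrt{ab}$ at the corners.

Parametrize $B$ by $a=L_{ii}+s(U_{ii}-L_{ii})$ and $b=L_{jj}+t(U_{jj}-L_{jj})$
with $(s,t)\in[0,1]^2$. Then
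\[
p_U-p_L=(1-s-t)(U_{ii}-L_{ii})(U_{jj}-L_{jj}),
\]
so the minimum in $g$ equals $p_L$ on the triangle $s+t\le1$ and $p_U$ on the
triangle $s+t\ge1$. Either way the term $ab$ cancels, and $g$ is affine on each
triangle. Take for $\lambda$ the barycentric coordinates of $(s,t)$ in a
triangle containing it.
\end{proof}

\begin{proposition}
\label{prop:valid}
Every point of $\J_C$ satisfies \eqref{eq:cutU} and \eqref{eq:cutL}.
\end{proposition}

\begin{proof}
If $\sigma=0$, then $L_{ii}=U_{ii}=a=0$ or $L_{jj}=U_{jj}=b=0$, and both
inequalities read $0\ge0$. Otherwise, the two lemmas and the Cauchy--Schwarz
inequality give
\[
h(z)\ge|z|=\sqrt{ab}
=\Bigl(\sum_k\lambda_ka_k\Bigr)^{1/2}\Bigl(\sum_k\lambda_kb_k\Bigr)^{1/2}
\ge\sum_k\lambda_k\sqrt{a_kb_k}=g(a,b). \qedhere
\]
\end{proof}

\subsection{Scaling the Off-Diagonal Entry}
\label{subsec:scale}

Write $\J_V$ for the solution set of \eqref{eq:cuts}, and
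\[
\J_S:=\{(a,b,z)\in B\times K:\ |z|\le\sqrt{ab}\}
\]
for the SDP relaxation of $\J_C$.

\begin{remark}
\label{rem:convex}
For $a,b\ge0$ the condition $|z|\le\sqrt{ab}$ says that
$\left[\begin{smallmatrix}a&z\\ \bar z&b\end{smallmatrix}\right]\succeq0$.
Hence $\J_S$ is convex.
\end{remark}

\begin{proposition}[Chen, Atamt\"urk and Oren]
\label{prop:hull}
$\conv(\J_C)=\J_S\cap\J_V$.
\end{proposition}

\begin{proof}
The convex set $\J_S\cap\J_V$ contains $\J_C$ by Proposition~\ref{prop:valid},
so it contains $\conv(\J_C)$. If $\sigma=0$, then $ab=0$ on $B$, so $\J_S=\J_C$
and the reverse inclusion is immediate.

Let $\sigma>0$ and $(a,b,z)\in\J_S\cap\J_V$. Write $z=h(z)\,d$ as in
Lemma~\ref{lem:sector}. Membership in $\J_V$ and in $\J_S$ gives
\[
g(a,b)\ \le\ h(z)\ \le\ \sqrt{ab}/|d|.
\]
Thus $(a,b,z)$ lies on the segment between
\[
X^-:=\bigl(a,\,b,\,g(a,b)\,d\bigr)\qquad\text{and}\qquad
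X^+:=\bigl(a,\,b,\,\sqrt{ab}\,d/|d|\bigr).
\]
The point $X^+$ belongs to $\J_C$. For the other end, \eqref{eq:corners} and
$d=\mu_1v_1+\mu_2v_2$ give
\begin{equation}
\label{eq:six}
X^-=\sum_{k=1}^3\sum_{m=1}^2\lambda_k\mu_m\bigl(a_k,\,b_k,\,\sqrt{a_kb_k}\,v_m\bigr),
\end{equation}
which is a convex combination of points of $\J_C$. Hence
$(a,b,z)\in\conv(\J_C)$.
\end{proof}

\begin{remark}
The corners $(a_k,b_k)$ need not be distinct, nor need $v_1$ and $v_2$, and for
$z=0$ any convex combination $d$ will do. Thus zero lower bounds, coinciding
bounds and points with $W_{ij}=0$ are all covered.
\end{remark}

\subsubsection*{Numerical Example of the Decomposition}
Take $B=[1,4]^2$ and $-L_{ij}=U_{ij}=4/3$. Then $v_1,v_2=(3\mp4\I)/5$ and
$h(z)=\frac53\re z$, and inequalities \eqref{eq:cuts} simplify to
\[
5\re z\ge2a+2b-4,\qquad 5\re z\ge a+b+1.
\]
The point $(2,2,\frac32)$ belongs to $\J_S\cap\J_V$, with $d=\frac35$ and
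$g(2,2)=\frac53$. It is the midpoint of $X^+=(2,2,2)\in\J_C$ and $X^-=(2,2,1)$.
In turn, $X^-$ is the average of the six points
\[
(1,1,v_m),\qquad(4,1,2v_m),\qquad(1,4,2v_m),\qquad m=1,2.
\]

\subsubsection*{The Real Case}
For real symmetric matrices the set of interest is
$\J_R:=\{(a,b,\sqrt{ab}):(a,b)\in B\}$, and we recover
\cite[Corollary~5]{CAO}. If $\sigma=0$, then $\J_R=B\times\{0\}$ is already
convex.

\begin{corollary}
\label{cor:real}
If $\sigma>0$, then
$\conv(\J_R)=\{(a,b,w)\in B\times\mathbb{R}:\ g(a,b)\le w\le\sqrt{ab}\}$.
\end{corollary}

\begin{proof}
Set $L_{ij}=U_{ij}=0$ in Proposition~\ref{prop:hull}, so that $K=[0,\infty)$ and
$h(w)=w$. The constraint $w\ge0$ can be omitted because $g\ge0$ on $B$ by
\eqref{eq:corners}.
\end{proof}

\subsubsection*{Comparison with Earlier Proofs}
In \cite{CAO}, validity comes from a product of secant inequalities, the
McCormick inequalities \cite{McC} and a second-derivative test. Sufficiency is a
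separate and longer argument. It treats $W_{ij}=0$ in a claim of its own, counts
linearly independent binding constraints in three cases, and checks three
families of candidate matrices by substitution. The segment from $X^-$ to $X^+$
replaces that whole analysis, and it uses only the two lemmas already needed for
validity. The identity $h(v_1)=h(v_2)=1$ is equivalent to
\cite[Lemma~1]{CAO}. We derived it using the midpoint and half-width of the
angle range, which is the parametrization of \cite{CHV}. The bound $|z|\le h(z)$
on $K$ appears in \cite[Proposition~4]{EB}, and the two triangles of
Lemma~\ref{lem:box} are those of the McCormick envelope.

Xu et al.\ \cite[Theorems~2 and~3]{XLDL} introduce a variable for $|z|$ and
combine two convex hulls, that of $\J_R$ and that of a circular arc, with product
weights as in \eqref{eq:six}. They quote the first hull from \cite{CAO}, where
it is deduced from Proposition~\ref{prop:hull}. They also invoke
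Proposition~\ref{prop:hull} to match their formulation with \eqref{eq:cuts}
\cite[Theorem~5]{XLDL}. An independent proof along their lines would have to
establish both hulls and then eliminate the added variable. We use product
weights only at $X^-$, where a triangle and a chord are enough, and so none of
these three steps arises.

Kocuk et al.\ \cite[Section~3.4.1]{KDS} obtain cuts for their variant of $\J_C$
by overestimating $|z|$ and underestimating $\sqrt{ab}$ with affine functions;
our proof of Proposition~\ref{prop:valid} follows this scheme. For the exact
hull they combine a decomposition theorem of Tawarmalani and Richard \cite{TR}
with a theorem on reverse convex constraints \cite{HJ}, and then examine the 32
edges of a four-dimensional box. The outcome is an extended formulation. For
$\J_C$ this approach would require a similar enumeration, followed by a
projection to reach \eqref{eq:cuts}. The proof above uses neither of the two
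general theorems.

\section{Conclusion}
\label{sec:conclusion}

We reproved the convex hull theorem of Chen, Atamt\"urk and Oren under its
original hypotheses. Their two inequalities were written as one comparison,
$h(z)\ge g(a,b)$, between an interpolant of the modulus and an interpolant of
the geometric mean. Validity then followed from the triangle and
Cauchy--Schwarz inequalities, and sufficiency from scaling the off-diagonal
entry. The proof also writes each point of the strengthened relaxation
explicitly as a convex combination of at most seven points of $\J_C$.

\end{document}
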